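\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\begin{document}
\title{Nearly Quadratic Worst-Case Delays in Single-Queue Fork-Join Networks with Dependent Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a single-queue fork-join system, the $k$ tasks of each job are dispatched from a common queue to $k$ servers, and jobs can overtake each other. We study $h$ such systems in tandem, for fixed $k\ge2$ and fixed utilization below one. In networks that keep jobs in order, light-tailed service times are known to give delays in $\mathcal{O}(h\ln h)$, however the stages depend on each other. We show that overtaking breaks this law. For Poisson arrivals, every positive utilization, and every large $h$, we construct a workload of independent and identically distributed (iid) jobs whose task times are iid exponential at each stage but dependent across stages. After an initial transient, the delay of a job exceeds $h^2/(\ln h)^{25}$ with probability tending to one. We also prove an upper bound in $\mathcal{O}(h^2)$ for renewal arrivals, iid light-tailed jobs at each stage, and arbitrary dependence between stages. The worst-case growth exponent is therefore exactly two. With the same marginal distributions, delays are in $\mathcal{O}(h)$ if the stages are independent, and in $\mathcal{O}(h\ln h)$ if jobs are resequenced after every stage.
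\end{abstract}

\section{Introduction}
Parallel data processing engines execute a job as a sequence of stages. At each stage the job is split into $k$ tasks, and it moves on when all of them are done. In a single-queue implementation, the tasks wait in one first-in first-out queue and start on whichever of the $k$ servers is available. A long task then occupies only one server, and later jobs can pass it. Two features make networks of such stages hard to analyze. First, the order in which a stage sees the jobs is produced by the earlier stages. Second, the service times of a job at different stages need not be independent, so this order can depend on the service times that are still to come.

The growth of end-to-end delays with the number of stages $h$ is a central topic of the stochastic network calculus. For light-tailed traffic that is served in order, delays grow in $\mathcal{O}(h)$ if the stages are independent~\cite{fidler06}, and in $\mathcal{O}(h\ln h)$ without this assumption~\cite{cbl06}. The second bound is attained if each packet keeps its service time at all nodes~\cite{blc11}. Tails and heavy-traffic limits for two queues with identical service times are studied in~\cite{lelarge,gtz}. In such networks, unknown dependence between the stages costs at most a logarithmic factor.

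Reordering has been examined in the deterministic network calculus. The usual concatenation bounds fail for guaranteed rate nodes that do not preserve order~\cite{rizzo}, and they can be recovered under a stronger notion of service curve~\cite{schmitt}. These works leave the order of service unspecified. In a single-queue fork-join network every queue is first-in first-out, and all reordering comes from random service times.

The closest work is that of Fidler, Walker, and Jiang~\cite{fwj}. For networks with one queue per server, where jobs stay in order, they prove a growth in $\mathcal{O}(h\ln k)$ for independent stages. This complements the bound $\mathcal{O}(h\ln(hk))$ of~\cite{fj} for dependent stages. They also show that one single-queue stage with exponential tasks gains substantially from load balancing and overtaking; see~\cite{ntt,tiny} for further single-stage results. They pose the multi-stage analysis of single-queue systems as an open question.

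We answer this question with respect to the growth in $h$, for fixed $k$ and fixed utilization below one. For renewal arrivals and iid light-tailed jobs at each stage, Th.~\ref{th:upper} gives the following bounds.
\begin{center}
\begin{tabular}{ll}
\hline
independent stages & $\mathcal{O}(h)$\\
arbitrary dependence, resequencing after each stage & $\mathcal{O}(h\ln h)$\\
arbitrary dependence, overtaking allowed & $\mathcal{O}(h^2)$\\
\hline
\end{tabular}
\end{center}
Our main result, Th.~\ref{th:lower}, shows that the last bound is attained up to logarithmic factors. This holds for every $k\ge2$ and at every positive utilization, with Poisson arrivals, iid jobs, and iid exponential tasks at every stage. No inspection of the task times of a single stage distinguishes this workload from the standard one. Making finished jobs wait for their predecessors reduces its delay by a factor $h^{1-o(1)}$.

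The cause is that the network sorts its input. Rare slow jobs cut the stream into platoons, within which small jobs overtake large ones. The iid sequence turns into long blocks of similar jobs, and each block can temporarily overload a different downstream stage. Platoon formation is a familiar effect in road traffic~\cite{bk}, and the clumping of job classes underlies the instability of first-in first-out networks with feedback~\cite{bramson}. The network considered here is feed-forward and stable. Our lower bound is an asymptotic worst-case statement: the dependence between the stages is constructed for the given $h$, and we make no claim about moderate $h$.

Sec.~\ref{sec:basic} develops a max-plus model that accommodates overtaking. Sec.~\ref{sec:upper} gives the upper bounds, Sec.~\ref{sec:lower} the lower bound, and Sec.~\ref{sec:concl} concludes. The longer proofs are in the appendix.

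\section{Basic Single-Queue Fork-Join Systems}
\label{sec:basic}
We index jobs by their current position instead of their identity. This gives a max-plus server in the sense of~\cite{fwj}, and the movement of jobs between positions can be treated separately. All statements of this section hold for every sample path.

\subsection{Notation and Queueing Model}
Job $n\ge1$ arrives at time $A(n)\ge0$ at an initially empty network, and $A(q,n)=A(n)-A(q)$. At stage $j\in[1,h]$ it has task times $Q_1^j(n),\dots,Q_k^j(n)>0$. On arrival at the stage, the tasks are appended in this order to the common queue of $k$ non-preemptive servers. Jobs that arrive simultaneously keep their previous order. We write $A^j(n)$ for the arrival time of job $n$ at stage $j$, where stage $h+1$ is the exit. The sojourn time is $T(n)=A^{h+1}(n)-A(n)$.

The \emph{rank} $R^j(n)$ is the position of job $n$ in the arrival order of stage $j$. Round brackets refer to job numbers and square brackets to ranks. Thus $A^j[r]$ is the $r$th arrival time at stage $j$, which is non-decreasing in $r$ and $j$. The set of the first $r$ jobs at stage $j$ is $P^j[r]$. For the tasks of a job at one stage and a free parameter $b>0$, define
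\begin{equation}
G=\max_i Q_i,\qquad U=\min_i Q_i,\qquad Y=\sum_{i=1}^k\Bigl(\frac{\min\{Q_i,b\}}{k}+(Q_i-b)^+\Bigr).
\end{equation}
Note that $G\le Y+b$. We abbreviate $Y^j[q,r]=\sum_{s=q}^rY^j[s]$ and omit $j$ when it is clear.

The job that has rank $r$ at a stage starts its last task at $V[r]$ and departs at $D[r]$. Let $\bar D[r]=\max_{q\le r}D[q]$ and $\bar D[0]=0$. Rank $r$ \emph{overtakes} rank $q<r$ if $D[r]<D[q]$. Rank $r$ is \emph{free} if it finds the stage empty, i.e., if $A^j[r]\ge\bar D[r-1]$.

\subsection{Overtaking}
\begin{lemma}[Overtaking]
\label{lem:over}
The following holds at every stage $j$.

i) A job overtakes at most $k-1$ jobs, and only jobs with a larger $G$. Further, $|P^j[r]\setminus P^{j+1}[r]|\le k-1$.

ii) If $q\le r$ and $D[q]>V[r]$, then $D[q]-V[r]\le G[q]-\sum_{s=q+1}^rU[s]$. In particular, if rank $q$ is overtaken by at least $l$ jobs, then $G[q]>\sum_{s=q+1}^{q+l}U[s]$.

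iii) $V[r]\le A^{j+1}[r]\le\bar D[r]\le\max\{A^j[r],\bar D[r-1]\}+G[r]$.

iv) If $z$ of the ranks in $[q,r]$ have $G\ge g$, then $A^{j+1}[r]\ge A^j[q]+(z-k)g/k$.
\end{lemma}
\begin{proof}
i) If $r$ overtakes $q$, then $V[q]+G[r]\le D[r]<D[q]\le V[q]+G[q]$. Also, when the last task of $r$ starts, $q$ has a task in service at one of the other $k-1$ servers. Finally, any job in $P^{j+1}[r]\setminus P^j[r]$ overtakes all jobs in $P^j[r]\setminus P^{j+1}[r]$.

ii) A task of $q$ occupies one server throughout $[V[q],V[r]]$. For $s\in(q,r]$, the $k$ tasks of rank $s$ start in $[V[s-1],V[s]]$ at the other $k-1$ servers. Two of them share a server, so $V[s]\ge V[s-1]+U[s]$. Now use $D[q]\le V[q]+G[q]$.

iii) The first $r$ departures include a job of rank at least $r$, and $r$ jobs have left by $\bar D[r]$. All tasks of rank $r$ have started by $\max\{A^j[r],\bar D[r-1]\}$.

iv) By i), more than $z-k$ of these jobs are served entirely between $A^j[q]$ and $A^{j+1}[r]$.
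\end{proof}

\subsection{Max-Plus Server Model}
The next lemma applies the workload recursion of~\cite{kw} in the spirit of list scheduling bounds~\cite{graham}.
\begin{lemma}[Single-queue fork-join system]
\label{lem:server}
For every $r$ there is a $q\le r$ such that no rank in $(q,r]$ is free and
\begin{equation*}
\bar D[r]\le A^j[q]+Y^j[q,r]+2b.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\tau_i$ be the time at which server $i$ completes the tasks assigned so far, and $\tau^*=\max_i\tau_i$. Define $\Phi=\frac1k\sum_i\max\{\tau_i,\tau^*-b\}$, so that $\tau^*\le\Phi+b$. An arrival at time $a$ replaces each $\tau_i$ by $\max\{\tau_i,a\}$. This leaves $\Phi$ unchanged if $\tau^*\ge a+b$, and otherwise results in $\Phi\le a+b$. A task $Q$ is then added to the smallest $\tau_i$. The corresponding term of the sum increases by at most $Q$, and every other term by at most $(Q-b)^+$. Hence the values after successive jobs satisfy $\Phi[r]\le\max\{\Phi[r-1],A^j[r]+b\}+Y[r]$. Iterate back to the last free rank, where the stage starts from empty.
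\end{proof}
As $b$ grows, $\E Y$ tends to $\E[\sum_iQ_i]/k$, so the lemma covers the whole stability region. For exponential tasks with mean one, $\E Y\le1+ke^{-b}$.

\section{Multi-Stage Single-Queue Networks}
\label{sec:upper}
As for single-server queues in series~\cite{gw}, concatenation leads to a maximum over paths. A \emph{path} is a non-decreasing sequence of ranks $\nu^0\le\nu^1\le\cdots$. At stage $j$ it \emph{meets} the set $J_j$ of jobs with ranks in $[\nu^{j-1},\nu^j]$.
\begin{lemma}[Multi-stage network]
\label{lem:net}
For every $n$ there is a path with $\nu^0\le n$ and $\nu^h=R^{h+1}(n)$ such that
\begin{equation}
T(n)\le2bh+\sum_{j=1}^hY^j[\nu^{j-1},\nu^j]-A(\nu^0,n).
\label{eq:path}
\end{equation}
For every path, the sets $O_j=P^j[\nu^j]\setminus P^{j+1}[\nu^j-1]$ have at most $k$ elements, and for $i\le i'$
\begin{equation}
\sum_{j=i}^{i'}\mathbf 1_{J_j}\le\mathbf 1_{P^{i'}[\nu^{i'}]\setminus P^i[\nu^{i-1}-1]}+\sum_{j=i}^{i'-1}\mathbf 1_{O_j}.
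\label{eq:count}
\end{equation}
\end{lemma}
\begin{proof}
Let $\tilde A^j[r]=\min\{A^j[r],A^j(n)\}$. By Lem.~\ref{lem:over} iii), $\tilde A^{j+1}[r]\le\bar D^j[\min\{r,R^j(n)\}]$. By Lem.~\ref{lem:server}, this is at most $\tilde A^j[q]+Y^j[q,r]+2b$ for some $q\le\min\{r,R^j(n)\}$. Recursive insertion gives~\eqref{eq:path}. The bound on $|O_j|$ follows from Lem.~\ref{lem:over} i). For~\eqref{eq:count}, write $\mathbf 1_{J_j}=\mathbf 1_{P^j[\nu^j]}-\mathbf 1_{P^j[\nu^{j-1}-1]}$ and regroup the sum.
\end{proof}

\begin{theorem}[Upper bounds]
\label{th:upper}
Let the inter-arrival times be iid with mean $1/\lambda$. At each stage, let the task vectors of the jobs be iid, with a law on $(0,\infty)^k$ that is the same for all stages. Assume that $\E e^{\theta G}<\infty$ for some $\theta>0$ and $\lambda\E[\sum_iQ_i]<k$. There is a constant $C$, depending only on $k$ and these two laws, such that for all $n,h\ge1$ and $x\ge0$ each of the following holds with probability at least $1-e^{-x}$.

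i) For any dependence between the stages, $T(n)\le Ch(h+x)$.

ii) If jobs are resequenced into their original order after every stage, then for any dependence $T(n)\le Ch(1+\ln h+x)$.

iii) If the arrivals and the stages are mutually independent, $T(n)\le C(h+x)$.
\end{theorem}
The proof is given in the appendix. Part i) rests on the fact that a job advances by fewer than $kh$ ranks in total. The order at any stage is therefore within distance $\mathcal{O}(h)$ of the original one, apart from $\mathcal{O}(h)$ stragglers at each position. This permits a burst of size $\mathcal{O}(h)$ at each of the $h$ stages. Given the lemmas above, parts ii) and iii) follow the methods of~\cite{cbl06} and~\cite{fidler06}, respectively.

\section{Networks with Dependent Stages}
\label{sec:lower}
We now show that such bursts do arise, and that one job can be delayed by a different one at each of $h^{1-o(1)}$ stages.
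\begin{theorem}[Lower bound]
\label{th:lower}
Fix $k\ge2$ and $\lambda\in(0,1)$, and let the arrivals be Poisson with rate $\lambda$. For every sufficiently large $h$ there is a joint law of the $kh$ task times of a job under which, at each stage, the $k$ task times are iid exponential with mean one, and for which the following holds. If the jobs are iid with this law and independent of the arrivals, then
\begin{equation*}
\lim_{h\to\infty}\ \inf_{n\ge h^2}\PP\Bigl[T(n)\ge\frac{h^2}{(\ln h)^{25}}\Bigr]=1.
\end{equation*}
\end{theorem}
Together with Th.~\ref{th:upper}, this gives the following.
\begin{corollary}[Worst-case growth]
Fix $k\ge2$ and Poisson arrivals with rate $\lambda\in(0,1)$. Let $T^*(h)$ be the supremum of $\E T(n)$ over $n$ and over all workloads of iid jobs that have iid exponential tasks with mean one at each stage. Then $\ln T^*(h)/\ln h\to2$. For the workload of Th.~\ref{th:lower}, resequencing after every stage reduces the mean sojourn time of each job $n\ge h^2$ by a factor in $\Omega(h/(\ln h)^{26})$.
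\end{corollary}

\subsection{Workload}
In the proof of Th.~\ref{th:lower}, $h$ is large and constants depend only on $k$ and $\lambda$. Set
\begin{equation*}
L=\ln h,\qquad N=\lceil h/L^{12}\rceil,\qquad H=\lfloor h/2\rfloor,\qquad y=\lceil L^{1/5}\rceil,\qquad M=y^3.
\end{equation*}
A probability is \emph{negligible} if it is in $\mathcal{O}(L^{-p})$ for every $p$, uniformly in the job numbers involved.

Let $\mu$ be the law of $k$ iid exponential variables with mean one. Define the quantiles $0=g_0<g_1<\dots<g_m=\infty$ by $\mu(G\le g_\kappa)=\kappa/m$, where the constant $m$ is so large that
\begin{equation}
g_{m-1}\ge6k/\lambda.
\label{eq:m}
\end{equation}
Let $B_0$ be the set of vectors in $[M,M+1]^k$ with $G-U\le\delta$, where $\delta$ is chosen so that $\mu(B_0)=1/N$. Since $e^{-kM}=N^{-o(1)}$, we have $\delta=N^{-1/(k-1)+o(1)}$, and so
\begin{equation}
\delta^k\le N^{-1-1/k}.
\label{eq:delta}
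\end{equation}
For $\kappa\in[1,m]$ let $B_\kappa=\{g_{\kappa-1}<G\le g_\kappa\}\setminus B_0$. Write $\bar g_\kappa$ for the mean of $G$ given $B_\kappa$, and $\bar M$ for its mean given $B_0$.

Each job independently draws a \emph{type}. It is a \emph{leader} with probability $1/N$, and it has \emph{class} $\kappa\in[1,m]$ with probability $\mu(B_\kappa)$. Given the type, its task vectors at different stages are independent. They have law $\mu$ conditioned on the following sets.
\begin{itemize}
\item Stages $1,\dots,y$: the set $B_0$ for leaders, and its complement for all other jobs.
\item Stages $y+1,\dots,H$: the set $B_0$ for leaders, and $B_\kappa$ for class $\kappa$.
\item Stage $H+i$, $i\ge1$: leaders count as class $m$, and class $\kappa$ uses $\{g_{\kappa'-1}<G\le g_{\kappa'}\}$, where $\kappa'\in[1,m]$ and $\kappa'\equiv\kappa-i\pmod m$.
\end{itemize}
Averaging over the type gives exactly $\mu$ at every stage.

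\subsection{Platoons and Sorting}
A leader that finds a stage empty occupies all servers for almost the same time, so that it is very unlikely to be overtaken. It is also slow, so the jobs ahead of it move away. The first $y$ stages serve to establish this state.
\begin{lemma}[Platoons]
\label{lem:platoon}
Let $n\ge h^2/2$. Up to negligible probability, every leader $\ell\in[n-h,n+h]$ is free and is not overtaken at all stages in $(y,H]$, and for $j\in(y,H+1]$ it satisfies
\begin{equation*}
\ell\le R^j(\ell)\le\ell+y^2,\qquad|A^j(\ell)-A(\ell)-\bar Mj|\le2N^{2/3}.
\end{equation*}
\end{lemma}
The jobs ranked between two consecutive leaders with these properties form a \emph{platoon}. No job enters or leaves it in stages $y+1,\dots,H$. By Lem.~\ref{lem:over} i), a job never overtakes one of a lower class in these stages. The next lemma shows that the resulting sorting process finishes in time.
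\begin{lemma}[Sorting]
\label{lem:sort}
Let $n\ge h^2/2$. Up to negligible probability, rank $n$ of stage $H+1$ belongs to a platoon of at most $NL$ jobs that is ordered by increasing class.
\end{lemma}
Both lemmas are proved in the appendix. The difficulty in Lem.~\ref{lem:sort} is that a job can overtake only when it is close in time to its predecessor, and one long gap could hold up the sorting of a whole platoon. We control the gaps on all scales by a single potential function.

\subsection{End-to-End Sojourn Times}
\begin{proof}[Proof of Th.~\ref{th:lower}]
Let $J=\lfloor N^2/(32km^2)\rfloor$, $n_1=n-kh$, and $n_0=n_1-J\ge h^2/2$. By Lem.~\ref{lem:sort} and Markov's inequality, with probability tending to one, at least $3J/4$ ranks of stage $H+1$ belong to sorted platoons that are contained in $[n_0,n_1]$. By the law of large numbers, we may also assume that there are at most $2J/N$ such platoons and that $A(n_0,n)\le2J/\lambda$.

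Each sorted platoon consists of $m$ blocks, possibly empty, one for each class. Number all these blocks by $i=1,\dots,I$ in the order of their ranks, where $I\le2mJ/N\le h-H$. The class of block $i$ is congruent to $i$ modulo $m$, so its jobs have $G>g_{m-1}$ at stage $H+i$. Let a non-empty block $i$ occupy the ranks $[q_i,r_i]$ at stage $H+1$. By Lem.~\ref{lem:over} i), all but $2k(i-1)$ of its jobs are in these ranks at stage $H+i$. Lem.~\ref{lem:over} iv) gives
\begin{equation*}
A^{H+i+1}[r_i]\ge A^{H+i}[q_i]+(r_i-q_i+1-2ki)\,g_{m-1}/k.
\end{equation*}
Since $A^j[r]$ is monotone in $j$ and $r$, these inequalities can be chained. With $2kI^2\le J/4$ and~\eqref{eq:m},
\begin{equation*}
A^{h+1}[n_1]\ge A(n_0)+(3J/4-2kI^2)\,g_{m-1}/k\ge A(n_0)+3J/\lambda.
\end{equation*}
By Lem.~\ref{lem:over} i), job $n$ leaves with rank at least $n_1$. Hence $T(n)\ge J/\lambda\ge h^2/L^{25}$.
\end{proof}

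\section{Conclusions}
\label{sec:concl}
We derived end-to-end delay bounds for tandems of single-queue fork-join systems with iid light-tailed jobs. Independent stages give linear growth in $h$, as in networks that preserve order. Under unknown dependence the two kinds of network differ. Preserving order guarantees $\mathcal{O}(h\ln h)$, whereas the worst case with overtaking is $h^{2+o(1)}$, even for exponential tasks at arbitrarily low utilization. A delay calculus that uses only the marginal law of each stage therefore cannot give such networks a growth exponent below two. It remains open whether the logarithmic gap between the bounds can be closed, whether one dependence structure attains the exponent for all $h$, and whether the lower bound holds for jobs with a single task.

\section*{Appendix: Proofs}
Constants $C$ may change from line to line.

\begin{proof}[Proof of Th.~\ref{th:upper}]
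Choose $b$, $\rho_1$, and $\rho_2$ with $\E Y<\rho_1<\rho_2<1/\lambda$, and let $\eta=\rho_2-\rho_1$. We repeatedly use that $h\ln(1+u)\le\epsilon u+h\ln(h/\epsilon)$ for $u\ge0$ and $\epsilon\in(0,1]$.

\paragraph*{Envelopes}
Let $d=kh$, $W=h(h+x)$, $c=\E[\min\{U,1\}]/2$, and $\Lambda(i)=C_0(h+x+\ln(1+|i-n|))$. Fix $w\ge1$. For $C_0$ large and independent of $w$, Chernoff's bound and the union bound show that, with probability at least $1-e^{-x}$, for all $j\le h$, $i\ge1$, and $l\ge0$,
\begin{gather}
G^j(i)\le\Lambda(i),\qquad\sum_{s=i}^{i+l-1}\min\{U^j(s),1\}\ge cl-\Lambda(i),\label{eq:e1}\\
\sum_{s=i}^{i+l-1}Y^j(s)\le\rho_1l+\Lambda(i),\qquad A(i,n)\ge\rho_2(n-i)-\Lambda(n)\ \text{ if }i\le n,\label{eq:e2}\\
\sum_{s<i}\Bigl(Y^j(s)-\frac{i-s}{w}\Bigr)^+\le C_0w+\Lambda(i).\label{eq:e3}
\end{gather}
Each sum runs over job numbers at a single stage and has independent terms. The moment generating function of the sum in~\eqref{eq:e3} is at most $\prod_{u\ge1}(1+e^{-\theta u/w}\E e^{\theta Y})\le\exp(w\E e^{\theta Y}/\theta)$ for small $\theta>0$.

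\paragraph*{Displacements}
By Lem.~\ref{lem:over} i), the rank of a job decreases by at most $d$ over any number of stages. Thus $P^j[r]$ consists of the numbers $[1,r+d]$ with $d$ of them removed. In particular, the ranks $(r,r+l]$ hold all but at most $d$ of the jobs $(r+d,r+d+l]$. If job $i$ has rank $r$ and is overtaken by $l$ jobs, Lem.~\ref{lem:over} ii) and~\eqref{eq:e1} give $cl\le\Lambda(i)+\Lambda(r+d+1)+d$. Hence $z(i)=\max_j|R^j(i)-i|$ satisfies $z(i)\le CW+Ch\ln(1+|i-n|+z(i))$, and so
\begin{equation}
z(i)\le|i-n|/2+CW.
\label{eq:disp}
\end{equation}
Take the path of Lem.~\ref{lem:net} and let $S=n-\nu^0+W$. By~\eqref{eq:disp}, $\nu^h\le n+CW$, and every job $i$ that the path meets has $|i-n|\le CS$ and $z(i)\le CS$.

\paragraph*{Arbitrary dependence}
The jobs in $J_j$ have numbers at most $\nu^j+d$. We apply~\eqref{eq:e2} to those with numbers at least $\nu^{j-1}$ and~\eqref{eq:e3} to the others:
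\begin{equation}
Y^j[\nu^{j-1},\nu^j]\le\rho_1(\nu^j-\nu^{j-1}+d+1)+C_0w+2\Lambda(\nu^{j-1})+\frac1w\sum_{i\in J_j}(\nu^{j-1}-i)^+.
\label{eq:stage}
\end{equation}
For $i\in J_j$ we have $(\nu^{j-1}-i)^+\le(R^{h+1}(i)-i)^++d$. For each $u$, at most $d$ jobs satisfy $i\le u<R^{h+1}(i)$. Summing over the at most $CS$ relevant values of $u$ shows that the terms $(R^{h+1}(i)-i)^++d$ of the distinct jobs on the path add up to at most $CdS$. By~\eqref{eq:count} there are at most $d$ repeated occurrences, and each contributes at most $CS$. Therefore $\sum_j\sum_{i\in J_j}(\nu^{j-1}-i)^+\le C_1hS$, where $C_1$ does not depend on $w$. Choose $w=\max\{1,2C_1h/\eta\}$. Inserting~\eqref{eq:stage} and~\eqref{eq:e2} into~\eqref{eq:path} yields
\begin{equation*}
T(n)\le-\eta(n-\nu^0)+\eta S/2+Ch\ln(1+S)+CW\le CW.
\end{equation*}

\paragraph*{Resequencing}
Ranks now equal job numbers, and job $n$ is released at $\bar D[n]$. Lem.~\ref{lem:server} gives~\eqref{eq:path} with $\nu^h=n$. The envelopes~\eqref{eq:e2} also hold with $\Lambda(i)=C_0(1+\ln h+x+\ln(1+|i-n|))$. They give $T(n)\le-\eta(n-\nu^0)+Ch\Lambda(\nu^0)\le Ch(1+\ln h+x)$.

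\paragraph*{Independent stages}
The ranks at stage $j$ are independent of its task times. Hence the task vectors, indexed by stage and rank, are iid. Choose a small $\theta>0$ with $\phi=\E e^{\theta(Y-\rho_1)}<1$. The sum over all paths that start at a given $\nu^0$ of $\E\exp(\theta\sum(Y-\rho_1))$ equals $(\phi/(1-\phi))^h$. So, with probability at least $1-e^{-x}/3$, every path with $\nu^0\le n$ has weight at most $\rho_1(\nu^h-\nu^0)+C(h+x+\ln(1+n-\nu^0))$. By Lem.~\ref{lem:over} ii), given the earlier stages, job $n$ is overtaken by $l$ or more jobs with probability at most $\E e^{\theta G}(\E e^{-\theta U})^l$. Hence $\nu^h\le n+C(h+x)$ with probability at least $1-e^{-x}/3$. Eq.~\eqref{eq:path} and the arrival envelope complete the proof.
\end{proof}

In the two remaining proofs we first reveal the arrivals and types, and then the task times stage by stage in the order of rank. The ranks at a stage are known before any of its task times is revealed. The conditional laws of non-leaders have density at most $2m$ with respect to $\mu$, so their exponential moments are bounded uniformly in $h$.

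\begin{proof}[Proof of Lem.~\ref{lem:platoon}]
Fix $b$ and $\epsilon>0$ with $\E Y+5\epsilon\le1/\lambda$, where the mean is taken under $\mu$. Let $X(s)=\E[Y\mid B_\kappa]$ if job $s$ has class $\kappa$, and $X(s)=0$ for a leader. The \emph{centered weight} of a non-leader at a stage is $Y$ minus its conditional mean given the type. For leaders it is zero.

\paragraph*{Regular leaders}
We call a leader $\ell$ \emph{regular} if it has the following properties.
\begin{itemize}
\item[(R1)] For every $q$, at most $|q-\ell|/N^{3/4}$ other leaders have numbers between $q$ and $\ell$ inclusive. At each stage $j\le H$, job $q$ is overtaken by at most $L^2+|q-\ell|/(4H)$ jobs.
\item[(R2)] For all $q\le\ell$, we have $\sum_{s=q}^\ell X(s)\le(\E Y+\epsilon)(\ell-q)+y$ and $A(q,\ell)\ge(\E Y+4\epsilon)(\ell-q)-y$.
\item[(R3)] Along every path $\nu^{i-1}\le\dots\le\nu^j\le\ell+y^2$ with $1\le i\le j\le H$, the centered weights add up to at most $\epsilon(\ell-\nu^{i-1})+C(j-i+y^2+\ln i)$.
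\item[(R4)] The sum of $G^j(\ell)-\bar M$ over any interval of stages in $[1,H]$ is at most $N^{2/3}$ in absolute value. The leader is not overtaken at any stage $j\le H$ at which it is free.
\item[(R5)] For $j\le y+1$ we have $\ell\le R^j(\ell)\le\ell+y^2$. At some stage $\sigma(\ell)\le y$ the leader is not overtaken and departs at least $M-y$ after all jobs ahead of it.
\end{itemize}
Given that $\ell$ is a leader, each property fails with negligible probability, as we now verify.

(R1) The $i$th leader on either side is closer than $iN^{3/4}$ with probability at most $(eN^{-1/4})^i$. There are constants $\theta>0$ and $\phi<1$ such that $\E e^{-\theta U}\le\phi$ for every type, while $\E e^{\theta G}$ is at most $C$ for non-leaders and at most $e^{\theta(M+1)}$ for leaders. By Lem.~\ref{lem:over} ii), a job is overtaken by $l$ or more jobs at a given stage with probability at most $Ce^{\theta M}\phi^l$. Apply the union bound.

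(R2) This is Chernoff's bound, since $\E X\le\E Y$.

(R3) For small $\theta$, each centered weight has conditional moment generating function at most $e^{\theta\epsilon/2}$. A fixed path therefore violates the bound with probability at most
\begin{equation*}
i^{-2}e^{-\theta y}\,e^{-C'(j-i+1)}\,e^{-\theta\epsilon(\ell+y^2-\nu^{i-1})/2},
\end{equation*}
where $C'$ is as large as we wish if $C$ is large. The sum of the last factor over all paths is at most $(1-e^{-\theta\epsilon/2})^{-(j-i+2)}$. Summing over $i$ and $j$ gives $\mathcal{O}(e^{-\theta y})$.

(R4) The first part is Hoeffding's inequality. If the leader is free, its tasks start together and end within $\delta$ of each other, so a job that overtakes it has $G<\delta$. By Lem.~\ref{lem:over} i), if any job overtakes it, then one of the next $k-1$ jobs does. By~\eqref{eq:delta}, the total probability is at most $2mkH\delta^k$, which is negligible.

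(R5) Let $r$ be the rank of $\ell$ at a stage $j\le y$. By Lem.~\ref{lem:over} ii),
\begin{equation*}
\bar D[r-1]-V[r-1]\le Z:=\max_{q<r}\Bigl\{G[q]-\sum_{s=q+1}^{r-1}U[s]\Bigr\}.
\end{equation*}
Under (R1), no other leader comes within $M^2$ ranks of $\ell$ in these stages. As long as this is so, the moment bounds above give $\PP[Z>z]\le Ce^{-\theta z}$, conditionally on the earlier stages.

Suppose $Z<M$, and let the first task of the leader start at $\tau\ge V[r-1]$. All jobs ahead leave by $\tau+Z$. The tasks of the leader thus occupy all servers, no later task starts before $\tau+M$, and the leader departs in $[\tau+M,\tau+Z+M+1]$ without overtaking. If it is overtaken by at least $l$ jobs, the argument for Lem.~\ref{lem:over} ii) gives $\sum_{s=r+1}^{r+l}U[s]<Z+1$. These variables $U[s]$ are conditionally independent of $Z$. Hence the probability that $Z>y$ or that more than $y$ jobs overtake is exponentially small in $y$. Moreover, with conditional probability bounded away from zero, $Z\le y$ and no job overtakes. Such a stage occurs among the first $y$, up to a probability that is exponentially small in $y$.

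\paragraph*{Induction}
The interval $\mathcal I=[n-2L^3h,n+h]$ contains $\mathcal{O}(L^{15})$ leaders on average, so we may assume that all of them are regular. Define
\begin{equation*}
e(\ell)=H-(n-h-\ell)^+/L^3,
\end{equation*}
which is negative to the left of $\mathcal I$. We claim that each leader $\ell\in\mathcal I$ is free at all stages $j\in(\sigma(\ell),e(\ell)]$.

Assume this for all earlier leaders, and for $\ell$ at the stages before $j$. Write $\sigma=\sigma(\ell)$. By (R4) and (R5), the same jobs precede $\ell$ at stages $\sigma+1,\dots,j$, and its rank $r$ lies in $[\ell,\ell+y^2]$. We have to show that $\bar D^j[r-1]\le A^j(\ell)$.

Construct a path backwards from $\nu^j=r-1$. If rank $\nu^s$ is free at stage $s$, let $\nu^{s-1}=\nu^s$, at cost $G^s[\nu^s]$. Otherwise take $\nu^{s-1}$ from Lem.~\ref{lem:server}, at cost $Y^s[\nu^{s-1},\nu^s]+2b$. By Lem.~\ref{lem:over} iii), for every $s\le j$,
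\begin{equation}
\bar D^j[r-1]\le A^s[\nu^{s-1}]+(\text{cost of stages }s,\dots,j).
\label{eq:cost}
\end{equation}
The path meets only jobs with numbers at most $\ell+y^2+ky$, hence no leader later than $\ell$. It does not meet $\ell$ after stage $\sigma$.

Let $i\ge y+1$ be such that during the stages in $(y,i)$ the path rests on one leader, which is free and not overtaken. The choice $i=y+1$ is always allowed. Apart from the terms $G$ or $Y$ of leaders, the cost of the path is then at most
\begin{equation}
(\E Y+3\epsilon)(\ell-\nu^0)^++C\bigl((j-i)^++y^2+\ln i\bigr).
\label{eq:normal}
\end{equation}
To see this, apply (R3) to the stages up to $y$ and to the stages from $i$ on. It remains to add the conditional means. Up to stage $y$, each is at most $\E Y+\epsilon$. After stage $y$ they are the values $X$, and we use~\eqref{eq:count}. Its first set consists of the jobs with ranks in $[\nu^y,r-1]$ at stage $y+1$. All but $2ky$ of them have their numbers in this interval, so (R2) applies. Each set $O_s$ adds at most $C$, and it adds nothing for $s\in(y,i)$, where it consists of the leader. This proves~\eqref{eq:normal}. The same bound holds for the part of the path after stage $\sigma$, with $\nu^\sigma$ in place of $\nu^0$.

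\emph{Case 1: the path meets no leader earlier than $\ell$.} Take $i=y+1$. If $\nu^\sigma\ge\ell$, then~\eqref{eq:cost}, \eqref{eq:normal}, (R5), and $M=y^3$ give
\begin{equation*}
\bar D^j[r-1]\le A^{\sigma+1}(\ell)-M+y+C(j+y^2)\le A^{\sigma+1}(\ell)+M(j-\sigma-1)\le A^j(\ell).
\end{equation*}
If $\nu^\sigma<\ell$, then by (R5) the path meets no leader at all. With (R2) and $j\ge2$,
\begin{equation*}
\bar D^j[r-1]\le A(\ell)+C(j+y^2)\le A(\ell)+M(j-1)\le A^j(\ell).
\end{equation*}

\emph{Case 2: the path meets an earlier leader.} Let $\ell_0$ be the one with the smallest number, and $a=\ell-\ell_0\ge N^{3/4}$. At the stages in $(y,e(\ell_0)]$, all leaders in $[\ell_0,\ell)$ are free and are not overtaken. Since $j\le e(\ell)$, at most $y+1+a/L^3$ of the stages $1,\dots,j$ lie outside this interval. By (R1), the rank of $\ell_0$ therefore stays below $\ell_0+a/2$, so that $\ell-\nu^0\ge a/2$. By~\eqref{eq:count} and (R1), the leaders met at the stages outside the interval cost at most $CM(y+a/L^3+a/N^{3/4})=o(a)$.

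Let $i$ be the last stage inside the interval at which the path meets a leader, and $i=y+1$ if there is none. That leader is free, so its rank is $\nu^{i-1}$, and by construction the path rests on it throughout $(y,i)$. By (R4), it costs at most $\bar M(i-1-y)+N^{2/3}+CM$. Combining this with~\eqref{eq:normal} and (R2), and using $C\le\bar M$, we obtain
\begin{equation*}
\bar D^j[r-1]\le A(\ell)+\bar Mj-\epsilon a/2+o(a)\le A(\ell)+\bar M(j-1)-N^{2/3}\le A^j(\ell).
\end{equation*}
This proves the claim.

For $\ell\in[n-h,n+h]$ we have $e(\ell)=H$. Th.~\ref{th:upper} i), applied to the first $y$ stages with $x=L^2$, shows that $A^{y+1}(\ell)-A(\ell)\le L^3$ for all these $\ell$, up to negligible probability. A free leader spends exactly $G$ at a stage, so (R4) and (R5) give the remaining assertions.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:sort}]
Up to negligible probability, there are leaders within distance $NL/3$ on both sides of $n$, and none within distance $y^2$. By Lem.~\ref{lem:platoon}, we may then assume that rank $n$ lies in a platoon of at most $NL$ jobs, whose arrival times span at most $CNL$ at each stage in $(y,H+1]$. Set
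\begin{equation*}
t=2\lceil L^5\rceil,\qquad\Delta=L^{7/2},\qquad K=L^7,\qquad\beta=L^{10},\qquad\omega=1+1/L,
\end{equation*}
and $\gamma=\min_\kappa(\bar g_\kappa-g_{\kappa-1})/3$, which is bounded away from zero. We may assume that all tasks of the platoon up to stage $H$ are at most $4L$. By Bernstein's inequality for martingales, we may also assume the following for each job and each rank of the platoon: over at most $t$ consecutive stages in $(y,H]$, the sum of $G$ minus its conditional mean is at most $\Delta$ in absolute value.

We proceed in rounds $\kappa=m,m-1,\dots,2$. At the start of round $\kappa$, the jobs of classes at most $\kappa$ precede all other jobs of the platoon, and by Lem.~\ref{lem:over} i) this persists. We consider only these jobs. Those of class $\kappa$ are called \emph{large} and the others \emph{small}. Write $g=g_{\kappa-1}$. It suffices to show that all small jobs precede all large jobs after $CNL^{11}$ stages, since $mCNL^{11}\le H-y$.

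Number the large jobs $0,1,\dots$ in their current order, and let $z_u$ be the rank of number $u$. Number the small jobs $1,2,\dots$ in their current order, and let $r_w$ be the rank of number $w$. Call $w$ \emph{unfinished} if a large job is ahead of it. In this case let $s_w$ be the number of the nearest such job, and $\Gamma_w=A[r_w]-A[z_{s_w}]$. Large jobs never overtake small ones. Hence $z_u$ is non-decreasing from stage to stage, while $r_w$ and $s_w$ are non-increasing and change by equal amounts.

\paragraph*{One epoch}
An \emph{epoch} consists of $t$ stages. Unprimed symbols refer to its start and primed symbols to its end, and we subtract $\bar g_\kappa t$ from all times at the end. We establish three facts.

(F1) $A'[z'_u]\ge A[z_u]-\Delta$. Indeed, this holds for the time of every large job, and hence for their order statistics.

(F2) If rank $p$ is free throughout the epoch, then $P[p-1]$ is unchanged and $A'[p]\le A[p]+\Delta$. Otherwise $A'[p]-A'[p-1]<K$. The first part follows from Lem.~\ref{lem:over} iii). For the second, the leader of the platoon is free, so $\bar D[p-1]\le V[p-1]+4L$. By Lem.~\ref{lem:over} iii), the gap between ranks $p-1$ and $p$ is at most $8L$ after a stage where $p$ is not free. At a stage where $p$ is free it grows by at most $4L$.

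(F3) Up to negligible probability, the following holds for all epochs and all $w$. If $w$ is directly behind a large job at the start and $s'_w=s_w$, then $\Gamma'_w\le\Gamma_w-\gamma t$.

To prove (F3), write $r=r_w$ and $\Gamma=\Gamma_w$. Throughout the epoch, rank $r$ holds a small job and rank $r-1$ a large one. At each stage, the first $r-1$ departures contain only $w-1$ small jobs, so they contain no large job of rank above $r$. They thus contain all large jobs of rank below $r$, and with them all earlier small jobs. Hence $P[r-1]$ is unchanged, and the value $\Gamma^{\mathrm{new}}$ at the next stage satisfies
\begin{equation}
0\le\Gamma^{\mathrm{new}}\le D[r]-\bar D[r-1]\le\max\{\Gamma-(G[r-1]-g),\,g\}.
\label{eq:gamma}
\end{equation}
Here $G[r-1]>g$. If $\Gamma$ stays above $g$ during the first half of the epoch, it decreases by at least $(\bar g_\kappa-g)t/2-\Delta\ge\gamma t$, and afterwards it does not exceed its value at half time. Otherwise $\Gamma\le g$ throughout the second half. We show that this is negligible.

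Let $g^+=\min\{g_\kappa,g+1\}$ and $\zeta=(g^+-g)/(4k)$. Consider a stage with $\Gamma\le g$, after the tasks of all ranks below $r-1$ are revealed. Let $\tau_1\le\tau_2$ be the two earliest times, not before $A[r-1]$, at which distinct servers become available. If $\kappa<m$, then $\tau_2-\tau_1\le g_\kappa$, since the tasks of the leader end within $\delta$ of each other and the subsequent tasks are at most $g_\kappa$. Call the stage \emph{favorable} if the tasks of rank $r$ add up to at most $g+k\zeta$, and the tasks of rank $r-1$ are as follows.
\begin{itemize}
\item If $\kappa<m$ or $\tau_2-\tau_1\le2g+3$, the first task is within $\zeta$ of $\tau_2-\tau_1$, the last is in $(g^+-\zeta,g^+)$, and the others are below $\zeta$. Then $D[r-1]\ge\tau_2+g^+-2\zeta$, and a server is available to rank $r$ by $\tau_2+(k-1)\zeta$. Hence $D[r]\le\tau_2+\Gamma+g+(2k-1)\zeta$.
\item Otherwise, the tasks add up to at most $g+1$. Then $D[r]\le\tau_1+2g+2<\tau_2-1\le\bar D[r-1]-1$.
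\end{itemize}
In both cases $D[r]-\bar D[r-1]\le\Gamma-\zeta$. By~\eqref{eq:gamma}, there cannot be more than $g/\zeta$ consecutive favorable stages. But each stage is favorable with conditional probability at least a positive constant. The probability that this configuration persists for $t/2$ stages without such a run is exponentially small in $t$. A union bound over ranks, stages, and classes proves (F3).

\paragraph*{Potential}
For $u\le v$ define
\begin{equation*}
F(u,v)=\max_{z_u\le p\le z_v}\{A[p]-Kp\}-A[z_u].
\end{equation*}
Then
\begin{equation}
-Kz_u\le F(u,v)\le A[z_v]-A[z_u]-Kz_u,\qquad F'(u,v)\le F(u,v)+2\Delta.
\label{eq:F}
\end{equation}
The first two bounds are immediate. For the third, let $p$ attain the maximum at the end of the epoch. If $p=z'_u$, then $F'=-Kz'_u\le-Kz_u\le F$. Otherwise $A'[p]-A'[p-1]\ge K$. By (F2), $P[p-1]$ is then unchanged, so $z_u<p\le z_v$, and (F1) and (F2) give the bound.

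For an unfinished $w$, the binary expansion of $s_w$ divides $[0,s_w]$ into adjacent intervals $[u,v]$ whose lengths $v-u=2^l$ strictly decrease. There are none if $s_w=0$. Define
\begin{equation}
\Psi(w)=\Gamma_w-\beta w+\sum_{[u,v]}\omega^{l+1}\bigl(F(u,v)+Kr_w+\beta2^l\bigr).
\label{eq:psi}
\end{equation}
The sum has at most $2L$ terms, all non-negative, and $\omega^{l+1}\le8$. Let $\Psi^*$ be the maximum of $\Psi$ over the unfinished $w$ at the start of an epoch. Suppose that some small job is unfinished at its end, and let $w$ maximize $\Psi'$. We show that
\begin{equation}
\Psi'(w)\le\Psi^*-\gamma t/2.
\label{eq:drift}
\end{equation}

\emph{Case 1: $s'_w=s_w$.} By~\eqref{eq:F}, the sum in~\eqref{eq:psi} grows by at most $32L\Delta=o(t)$. If $w$ starts directly behind a large job, (F3) gives~\eqref{eq:drift}. If rank $r_w$ is free throughout the epoch, it advances by at most $g$ per stage. Then (F1) gives $\Gamma'_w\le\Gamma_w-3\gamma t+\Delta$, and~\eqref{eq:drift} follows again.

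In the remaining case, $s_{w-1}=s_w$ and $A'[r_w]-A'[r_w-1]<K$. If also $s'_{w-1}=s_w$, then $\Psi'(w)\le\Psi'(w-1)+K+16LK-\beta$, contrary to the choice of $w$. So $w$ ends directly behind a large job, and $\Gamma'_w<K$. Hence $\Psi'(w)\le\Psi(w-1)+K+16LK+32L\Delta-\beta$, which implies~\eqref{eq:drift}.

\emph{Case 2: $s'_w<s_w$.} Let $[u,v]$, of length $2^l$, be the interval in the decomposition of $s_w$ with $u\le s'_w<v$. Let $w^*\le w$ be the first small job behind large job $u$ at the start, and set $\xi=w-w^*+2^l$. Since $s_w-u<2^{l+1}$, we have $r_w-z_u\le2\xi$.

The decompositions of $s_w$, $s'_w$, and $s_{w^*}$ share their intervals in $[0,u]$. Let $\Pi$ be the contribution of these intervals to $\Psi(w)$, minus $\beta w$, and let $\Omega=F(u,v)+Kr_w$. Dropping non-negative terms gives
\begin{equation*}
\Psi(w)\ge\Pi+\omega^{l+1}(\Omega+\beta2^l),\qquad\Psi(w^*)\ge\Pi+\beta(w-w^*)-32LK\xi.
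\end{equation*}
We average these with weights $1/\omega$ and $1-1/\omega\ge1/(2L)$ to get
\begin{equation}
\Psi^*\ge\Pi+\omega^l(\Omega+\beta2^l)+\frac{\beta(w-w^*)}{2L}-32LK\xi.
\label{eq:old}
\end{equation}

The remaining intervals of $s'_w$ divide $[u,s'_w]$. They have distinct lengths below $2^l$, and hence weights at most $\omega^l$. By~\eqref{eq:F}, each such interval $[u_1,v_1]$ satisfies
\begin{equation*}
F'(u_1,v_1)+Kr'_w\le A'[z'_{v_1}]-A'[z'_{u_1}]+2K\xi.
\end{equation*}
Together with $\Gamma'_w$, these time differences add up to $A'[r'_w]-A'[z'_u]$. Since $z'_u<r'_w<z'_v$, this is at most $F'(u,v)+Kr'_w\le\Omega+2\Delta$. Further,
\begin{equation*}
\sum_{i=0}^{l-1}\omega^{i+1}2^i\le\omega^l2^l\frac{\omega}{2\omega-1}\le\omega^l2^l-\frac{2^l}{2L}.
\end{equation*}
It follows that
\begin{equation*}
\Psi'(w)\le\Pi+32L\Delta+\omega^l(\Omega+2\Delta+\beta2^l)+32LK\xi-\frac{\beta2^l}{2L}.
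\end{equation*}
Subtracting~\eqref{eq:old} gives $\Psi'(w)-\Psi^*\le48L\Delta+(64LK-\beta/(2L))\,\xi\le-\gamma t$. This completes the proof of~\eqref{eq:drift}.

Finally, the bounds on the size and the time span of the platoon, together with~\eqref{eq:F}, show that $|\Psi(w)|\le C\beta NL$ at all times. By~\eqref{eq:drift}, no unfinished small job remains after $C\beta NL/(\gamma t)$ epochs, that is, after $CNL^{11}$ stages.
\end{proof}

\end{document}
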